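# Spectral Convergence of Adaptive-Bandwidth Multiview Diffusion Maps in High Dimensions: One Informative View Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRAB-MDM algorithm of Ding, Shen and Wu fuses several noisy views of a latent manifold through the eigenvectors of a block transition matrix. Its convergence theory is pointwise, and its robustness theorem needs the signal-to-noise ratio (SNR) of every view to diverge. We prove spectral convergence and remove this requirement. For any number of views, the leading eigenpairs approximate those of one explicit weighted Laplace–Beltrami operator. On clean data the error is $(\log n/n)^{2/(d+4)}$, uniformly over the entries of the eigenvectors. For the Gaussian kernel in dimension $p\gg\log^3n$, it suffices that a single view has $\mathsf{SNR}\gg\sqrt{\log n/p}$, while the other views may be arbitrarily noisy. This holds for the algorithm's own quantile bandwidths when the global scaling factor is below $1/\log n$, and that threshold is sharp. We also determine exactly when the noisy and clean Gaussian transition matrices are close in operator norm.

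## 1. Introduction

When several sensors record one system, their quality is seldom equal. One may be accurate, another barely informative, and a third broken. A fusion method should extract the geometry that the sensors share without being limited by the worst of them.

Kernel methods for this task descend from diffusion maps [5]. They include alternating diffusion for two views [16, 20], whose behavior under high-dimensional noise is studied in [9], and multiview diffusion maps [17]. For one clean view, spectral convergence is well understood. Rates are given in [3, 4, 10], and [13] obtains $n^{-2/(d+4)}$, up to logarithms, in a Sobolev-type norm. For one noisy view, [8, 11, 12] compare noisy and clean kernel matrices, [1] proves spectral convergence when the noise is shorter than the kernel width, and [21] analyzes the expected affinity matrix on a closed curve. None of these spectral results covers a block matrix of kernel products.

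Ding, Shen and Wu [6] proposed *generalized robust adaptive-bandwidth multiview diffusion maps* (GRAB-MDM) for observations
$$
\mathbf y_i^\ell=\mathbf x_i^\ell+\boldsymbol\xi_i^\ell\in\mathbb R^{p_\ell},\qquad 1\le i\le n,\quad 1\le\ell\le\mathsf K. \tag{1.1}
$$
They gave pointwise bias and variance estimates for the clean transition matrix $\check{\mathcal A}$ [6, Theorems 4.2 and 4.4]. For the noisy matrix $\mathcal A$, with kernel $K$ and bandwidths of order $\mathsf c$, they showed that, up to arbitrarily small powers of $n$,
$$
\|\mathcal A-\check{\mathcal A}\|\lesssim\frac{\max_\ell\big(\mathsf{SNR}_\ell^{-1}+(p_\ell\,\mathsf{SNR}_\ell)^{-1/2}\big)}{\mathsf c\,\min_\ell K(\mathsf R_\ell)\sum_{m\ne\ell}K(\mathsf R_m)},\qquad \mathsf R_\ell\asymp\mathsf c^{-1}, \tag{1.2}
$$
provided $K(\mathsf R_\ell)\gg1/n$ [6, Theorem 5.2]. For the Gaussian kernel this requires $\mathsf c\gtrsim1/\log n$, and every view must have an SNR that is exponentially large in $1/\mathsf c$. They left open both the description of the eigenstructure and spectral convergence. Their later work [7] concerns a different operator, for unpaired batches.

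In this paper we settle both questions for the leading eigenpairs and strengthen (1.2). Our main result is Theorem 5.4. For the Gaussian kernel, it shows that the leading eigenpairs of $\mathcal A$ approximate those of one weighted Laplace–Beltrami operator with error
$$
\epsilon+\sqrt{\frac{\log n}{n\epsilon^{d/2}}}+\sqrt{\frac{\log n}{p}}\Big(\log n+\frac1{\epsilon\,\max_\ell\mathsf{SNR}_\ell}\Big). \tag{1.3}
$$
Here $\epsilon$ is the smallest bandwidth, $d$ is the dimension of the manifold, and $p$ is the smallest effective dimension of the noise. Only the best view's SNR enters (1.3), and even that may tend to zero. For general kernels, Theorem 5.2 removes the factors $K(\mathsf R_\ell)$ from (1.2) and allows polynomially small bandwidths. Theorem 5.3 gives a necessary and sufficient condition for $\|\mathcal A-\check{\mathcal A}\|\to0$.

Several ideas in the proofs come from earlier work. El Karoui [11] observed that high-dimensional noise multiplies the off-diagonal entries of a Gaussian kernel matrix by a constant; see also [8, 12]. Averaging a fast discrete variable by means of a corrector goes back to Kurtz [15], and a similar averaging is known for multiplex networks [14]. Measuring the consistency error of a graph Laplacian in a dual Sobolev norm follows [2, 13]. We also use Stampacchia's truncation argument [19] and the identity behind the Koksma–Hlawka inequality. The new ingredient is an estimate for the block matrix that stays uniform when the masses of the views differ by unbounded factors and self-loops dominate the kernels.

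Section 2 recalls the algorithm, and Section 3 introduces the model and the limiting operator. Section 4 states the spectral convergence theorem, and Section 5 applies it to noisy data. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Fix $D>0$. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $D$, on the fixed objects in our assumptions, and on parameters declared fixed. They never depend on $n$, the ambient dimensions, the bandwidths or the noise levels. The results hold on one event $\Omega_n$, defined in Appendix A, with $\mathbb P(\Omega_n)\ge1-n^{-D}$. This event does not depend on the bandwidths, so they may be chosen from the data.

## 2. The algorithm and its bandwidth selection rule

Fix $\mathsf K\ge2$. Given bandwidths $\epsilon_\ell$, let
$$
\mathbf K^\ell(i,j)=K\big(\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2/\epsilon_\ell\big).
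$$
The symmetric matrix $\mathcal K\in\mathbb R^{n\mathsf K\times n\mathsf K}$ has $(\ell,m)$ block $\mathbf K^\ell\mathbf K^m$ for $\ell\ne m$, and zero diagonal blocks. We index its rows by pairs $(\ell,i)$ and write $\mathcal D(\ell,i)$ for its row sums. With $\mathcal D$ the corresponding diagonal matrix, put
$$
\mathcal A=\mathcal D^{-1}\mathcal K,\qquad \pi(\ell,i)=\mathcal D(\ell,i)/\operatorname{tr}\mathcal D .
$$
Then $\mathcal A$ is self-adjoint on $L^2(\pi)$. Let $1=\eta_1\ge\eta_2\ge\cdots$ be its eigenvalues, with $L^2(\pi)$-orthonormal eigenvectors $\mathbf u_1=\mathbf 1,\mathbf u_2,\dots$. The embeddings of [6] are built from the blocks of the leading vectors $\eta_k^t\mathbf u_k$. A check mark, as in $\check{\mathbf K}^\ell$ and $\check{\mathcal A}$, denotes the same construction from the clean points with the same bandwidths.

The bandwidth rule of [6] is
$$
\epsilon_\ell=\mathsf c\,h_\ell, \tag{2.1}
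$$
where $h_\ell$ is the empirical $\omega_\ell$-quantile of $\{\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2\}_{i\ne j}$, and $\mathsf c$ is selected from a grid. Whenever we use (2.1), we assume $\omega_\ell\ge\omega_0$ for a fixed $\omega_0>0$.

## 3. The common manifold model and the limiting operator

### 3.1. The model

**Assumption 3.1.** $\mathcal M$ is a smooth, closed, connected Riemannian manifold of dimension $d$, with distance $\operatorname{dist}$. The points $x_1,\dots,x_n$ are i.i.d. from a probability measure $\mu$ with smooth positive density. The clean signals are $\mathbf x_i^\ell=\iota_\ell(x_i)$. Each $\iota_\ell$ is a fixed smooth embedding into a Euclidean space, followed by an isometric inclusion into $\mathbb R^{p_\ell}$.

Let $g_\ell$ be the metric on $\mathcal M$ induced by $\iota_\ell$. Write $V_\ell$, $\nabla^{(\ell)}$, $\operatorname{div}^{(\ell)}$ and $\Delta^{(\ell)}$ for its volume, gradient, divergence and Laplacian. Put
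$$
\varrho_\ell=d\mu/dV_\ell,\qquad k_\ell(x,y)=K\big(\|\iota_\ell(x)-\iota_\ell(y)\|^2/\epsilon_\ell\big).
$$

**Assumption 3.2.** $K:[0,\infty)\to[0,\infty)$ is smooth, $K(0)=1$, and for some $\beta>d+2$ we have $|K^{(j)}(t)|\le C_j(1+t)^{-\beta-j}$ for all $j\ge0$.

This asks for more derivatives than [6] does. It covers both examples given there, namely $e^{-t}$ and $(1+t)^{-\beta}$ with $\beta$ large. Set $\mathsf m_0=\int_{\mathbb R^d}K(|v|^2)\,dv$ and $\mathsf m_2=\int_{\mathbb R^d}v_1^2K(|v|^2)\,dv$. Throughout,
$$
\epsilon=\min_\ell\epsilon_\ell,\qquad r=\sqrt\epsilon,\qquad N=nr^d,\qquad\delta=\sqrt{\log n/N}.
$$

### 3.2. The limiting operator

Noise will enter through attenuation factors $\theta=(\theta_1,\dots,\theta_{\mathsf K})\in[0,1]^{\mathsf K}$, and clean data correspond to $\theta=\mathbf 1$. Fix $M\ge1$. We call $\theta$ *admissible* if $\theta\ne0$ and $\epsilon_\ell\le M\epsilon$ whenever $\theta_\ell>0$. Define the numbers
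$$
s_\ell=1+N\theta_\ell,\qquad b=\max_\ell\frac{N\theta_\ell}{s_\ell},\qquad\kappa=b\epsilon,
$$
and the functions
$$
q_\ell=1-\theta_\ell+\mathsf m_0n\theta_\ell\epsilon_\ell^{d/2}\varrho_\ell,\qquad a_\ell=\mathsf m_2n\theta_\ell\epsilon_\ell^{d/2+1}\varrho_\ell,\qquad\bar q_\ell=\sum_{m\ne\ell}q_m,\qquad w=\sum_\ell q_\ell\bar q_\ell .
$$

**Definition 3.3.** For admissible $\theta$, the *fused Laplacian* is
$$
\mathcal L_\theta\phi=-\frac1{\kappa w}\sum_\ell\frac1{\varrho_\ell}\operatorname{div}^{(\ell)}\big(\varrho_\ell\,a_\ell\,\bar q_\ell\,\nabla^{(\ell)}\phi\big).
$$
Equivalently, it is the weighted Laplace–Beltrami operator on $L^2(\mu_*)$ with quadratic form $\int|d\phi|_{g_*}^2\,d\mu_*$, where
$$
g_*^{-1}=\frac1{\kappa w}\sum_\ell a_\ell\bar q_\ell\,g_\ell^{-1},\qquad d\mu_*=\frac{w\,d\mu}{\int w\,d\mu}.
$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, with $L^2(\mu_*)$-orthonormal eigenfunctions $\phi_1,\phi_2,\dots$.

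The operator depends on $n$ through finitely many scalars. It is uniformly elliptic, with uniformly smooth coefficients (Appendix B.1).

**Remark 3.4.** For clean data,
$$
\kappa g_*^{-1}=\frac{\mathsf m_2}{\mathsf m_0}\sum_\ell\frac{q_\ell\bar q_\ell}{w}\,\epsilon_\ell g_\ell^{-1}.
$$
So $g_*$ is proportional to a weighted harmonic mean of the metrics $g_\ell/\epsilon_\ell$. If all views coincide, $\mathcal L_{\mathbf 1}$ is a multiple of $-(\Delta+3\nabla\log\varrho\cdot\nabla)$, in agreement with the special case computed in [6].

At the other extreme, if only $\theta_1$ is nonzero, then $\mathcal L_\theta$ is a multiple of
$$
-\big[(2q_1+\mathsf K-2)\varrho_1\big]^{-1}\operatorname{div}^{(1)}\big(\varrho_1^2\nabla^{(1)}\,\cdot\,\big).
$$
This interpolates between the usual limits of the random-walk and unnormalized graph Laplacians of the first view.

## 4. Asymptotic analysis

We state spectral convergence in a form that tolerates perturbations of the kernel matrices. Let
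$$
\Gamma(x,y)=\big(1+\operatorname{dist}(x,y)/r\big)^{-2\beta}.
$$

**Theorem 4.1.** Suppose Assumptions 3.1 and 3.2 hold and $\theta$ is admissible. Let $\mathcal A$ be built from any symmetric matrices $\mathbf K^\ell$ with nonnegative entries and unit diagonal such that
$$
\big|\mathbf K^\ell(i,j)-\theta_\ell k_\ell(x_i,x_j)\big|\le\zeta\,\frac{bs_\ell}N\,\Gamma(x_i,x_j),\qquad i\ne j. \tag{4.1}
$$
Put $\Xi=\epsilon+\delta+\zeta$, and fix $k\ge1$ and $\gamma>0$. There are $c,C>0$ such that, on $\Omega_n$, whenever $\Xi\le c$,
$$
\Big|\frac{1-\eta_k}\kappa-\lambda_k\Big|\le C\,\Xi. \tag{4.2}
$$
Moreover, some $\phi\in\operatorname{span}\{\phi_j:|\lambda_j-\lambda_k|<\gamma\}$ with unit norm in $L^2(\mu_*)$ satisfies
$$
\max_{\ell,i}\big|\mathbf u_k(\ell,i)-\phi(x_i)\big|\le C\,\Xi. \tag{4.3}
$$

Multiple eigenvalues are allowed. If every eigenvalue different from $\lambda_k$ is at distance at least $\gamma$ from it, then $\phi$ is an eigenfunction. Taking $\theta=\mathbf 1$ and $\zeta=0$ gives the clean case.

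**Corollary 4.2.** If $\epsilon_\ell\le M\epsilon$ for all $\ell$, then $\check{\mathcal A}$ satisfies (4.2) and (4.3) for the operator $\mathcal L_{\mathbf 1}$, with $\Xi=\epsilon+\delta$. For $\epsilon\asymp(\log n/n)^{2/(d+4)}$, both errors are $O\big((\log n/n)^{2/(d+4)}\big)$.

All $\mathsf K$ blocks of $\mathbf u_k$ approximate the same function, which justifies the averaged embedding proposed in [6]. The curvature terms in the pointwise expansion of [6] do not appear in the spectral limit.

**Remark 4.3.** The weight of view $\ell$ in $q_\ell$ is $\epsilon_\ell^{d/2}\varrho_\ell$, whereas [6, Theorem 4.2] displays $\epsilon_\ell^d\varrho_\ell$. The exponent $d/2$ is the one given by Lemma A.2. The two weightings agree for equal bandwidths. Our proofs use no result of [6].

## 5. Robustness for high-dimensional and noisy datasets

Assumptions 3.1 and 3.2 remain in force throughout this section, together with the following.

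**Assumption 5.1.** The noise is $\boldsymbol\xi_i^\ell=\Sigma_\ell^{1/2}\mathbf z_i^\ell$. For each $\ell$, the entries of $\mathbf z_1^\ell,\dots,\mathbf z_n^\ell$ are independent, centered, of unit variance and uniformly sub-Gaussian, and they are independent of $(x_i)$. The effective dimension $\mathsf p_\ell=\operatorname{tr}\Sigma_\ell/\|\Sigma_\ell\|$ is at least $\log n$, where $\mathsf p_\ell=\infty$ if $\Sigma_\ell=0$.

The noise may be anisotropic and arbitrarily dependent across views. For $\Sigma_\ell=\sigma_\ell^2\mathbf I$, as in [6], we have $\mathsf p_\ell=p_\ell$. Independence of the entries is used only for the concentration of linear and quadratic forms, on which [6] also relies. Put
$$
\nu_\ell=2\operatorname{tr}\Sigma_\ell,\qquad\tau_\ell=\frac{\nu_\ell}{\epsilon_\ell},\qquad\varsigma_\ell=\sqrt{\frac{\log n}{\mathsf p_\ell}},\qquad\varsigma=\max_\ell\varsigma_\ell .
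$$
As in [6], $\mathsf{SNR}_\ell=\operatorname{tr}\operatorname{Cov}(\mathbf x_1^\ell)/\operatorname{tr}\Sigma_\ell$. Thus $\tau_\ell\asymp1/(\epsilon_\ell\,\mathsf{SNR}_\ell)$.

### 5.1. Robustness of the transition matrix

**Theorem 5.2.** Let $\zeta_0=\max_\ell(\tau_\ell+\varsigma_\ell\sqrt{\tau_\ell})$. There are $c,C>0$ such that, on $\Omega_n$, whenever $\delta+\zeta_0\le c$,
$$
\|\mathcal A-\check{\mathcal A}\|\le C\zeta_0\asymp\max_\ell\bigg(\frac1{\epsilon_\ell\,\mathsf{SNR}_\ell}+\sqrt{\frac{\log n}{\epsilon_\ell\,\mathsf p_\ell\,\mathsf{SNR}_\ell}}\bigg).
$$
If also $\epsilon_\ell\le M\epsilon$ for all $\ell$, then the conclusions of Theorem 4.1 hold with $\theta=\mathbf 1$ and $\Xi=\epsilon+\delta+\zeta_0$.

Compared with (1.2), the factors $K(\mathsf R_\ell)$ have disappeared, and the second term has $\epsilon_\ell^{-1/2}$ in place of $\epsilon_\ell^{-1}$. The bandwidth may be as small as $C(\log n/n)^{2/d}$. Although the leading eigengaps of $\mathcal A$ are $O(\epsilon)$, the eigenvector bound loses no factor $1/\epsilon$.

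For the Gaussian kernel, the exact condition for operator-norm robustness depends on the number of views.

**Theorem 5.3.** Let $K(t)=e^{-t}$. Take deterministic bandwidths with $\epsilon_\ell\le M\epsilon$ and $\epsilon+\delta+\varsigma\log n\to0$. Then $\|\mathcal A-\check{\mathcal A}\|\to0$ in probability if and only if both of the following hold:

1. $Ne^{-\tau_\ell}\to\infty$ for every $\ell$;
2. either $\mathsf K=2$, or $\max_{\ell,m}|\tau_\ell-\tau_m|\to0$.

If $\mathsf K\ge3$ and one view is noise-free, these conditions reduce to $\zeta_0\to0$. So the consistency condition in Theorem 5.2 cannot be weakened in general. Beyond the range of Theorem 5.3, $\check{\mathcal A}$ is the wrong object of comparison, but $\mathcal A$ still carries the geometry, as we show next.

### 5.2. Effectiveness of the bandwidth selection rule

Write $\mathsf{SNR}_*=\max_\ell\mathsf{SNR}_\ell$.

**Theorem 5.4.** Let $K(t)=e^{-t}$, and suppose that one of the following holds:

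- **(a)** $\epsilon_\ell\le M\epsilon$ for all $\ell$;
- **(b)** the bandwidths are given by (2.1) with $\mathsf c\log n\le1-\gamma_0$ for a fixed $\gamma_0>0$, and $M$ is a sufficiently large constant.

Then, for all noise levels, the conclusions of Theorem 4.1 hold with
$$
\theta_\ell=e^{-\tau_\ell}\,\mathbf 1\{\epsilon_\ell\le M\epsilon\},\qquad\Xi=\epsilon+\delta+\varsigma\Big(\log n+\frac1{\epsilon\,\mathsf{SNR}_*}\Big).
$$
That is, (4.2) and (4.3) hold on $\Omega_n$ whenever $\Xi\le c$. In case (b) we then also have $\epsilon\asymp\mathsf c\,(1+\mathsf{SNR}_*^{-1})$.

The constant $M$ serves only to describe the limit. The algorithm is unchanged and discards no view.

**Corollary 5.5.** Let $\mathsf p=\min_\ell\mathsf p_\ell$. If $\mathsf p\gg\log^3n$ and $\mathsf{SNR}_*\gg\sqrt{\log n/\mathsf p}$, then $\mathsf c$ can be chosen in Theorem 5.4(b) so that $\Xi\to0$. No condition is imposed on the SNR of the other $\mathsf K-1$ views.

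The mechanism is that a very noisy view has $\mathbf K^\ell\approx\mathbf I$, so multiplying by it leaves the other views intact. The restriction on $\mathsf c$ is what guarantees this, and its constant is sharp.

**Proposition 5.6.** Let $K(t)=e^{-t}$ and use (2.1) with $\mathsf c=A/\log n$, where $A>0$ is fixed. Suppose that $\varsigma\log n\to0$, that the first view is noise-free, and that $\mathsf{SNR}_\ell=o(1/\log n)$ for $\ell\ge2$. Then, in probability,
$$
\max(\eta_2,0)\longrightarrow\begin{cases}1,&A<1,\\0,&A>1.\end{cases}
$$
In particular, (4.2) fails for $A>1$.

This suggests capping the grid for $\mathsf c$ below $1/\log n$. We do not analyze the grid search itself: Theorem 5.4 applies to any value it returns in the stated range. We also do not claim that the rate $\Xi$, or the SNR level in Corollary 5.5, is optimal.

## Appendix A. Some technical preparation

The event $\Omega_n$ is the intersection of the events in Lemmas A.1 and A.3. Section 4 uses only the first.

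### A.1. Calculations on the manifold

For small $r'>0$, let $\mathcal Z$ be a maximal $r'$-separated subset of $\mathcal M$, and put $B_z=B(z,2r')$. These balls have bounded overlap. There is a smooth partition of unity $(\chi_z)_{z\in\mathcal Z}$ with
$$
\operatorname{supp}\chi_z\subset B_z,\qquad\chi_z=1\text{ on }B(z,r'/8),\qquad|\nabla^j\chi_z|\le C_jr'^{-j}.
$$
To construct it, take a cutoff $\chi$ equal to $1$ on $[0,1]$ and supported in $[0,2)$. Then divide the functions $\chi(\operatorname{dist}(\cdot,z)/r')\prod_{z'\ne z}[1-\chi(8\operatorname{dist}(\cdot,z')/r')]$ by their sum, which is at least $1$.

Let $\mu_n$ be the empirical measure of the $x_i$.

**Lemma A.1.** With probability at least $1-n^{-D}/2$, the following holds for all small $r$ with $nr^d\ge\log n$. If $F\in C^d(\mathcal M)$ is supported in a ball of radius $r$, then
$$
\Big|\int F\,d(\mu_n-\mu)\Big|\le Cr^d\sqrt{\frac{\log n}{nr^d}}\,\max_{j\le d}r^j\|\nabla^jF\|_\infty . \tag{A.1}
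$$

*Proof.* Fix a finite atlas of coordinate cubes. Bernstein's inequality and a union bound give
$$
|(\mu_n-\mu)(B)|\le C\Big(\sqrt{\mu(B)\log n/n}+\log n/n\Big)
$$
for the $O(n^{2d})$ coordinate boxes $B$ with corners in $n^{-1}\mathbb Z^d$. Every box lies between two such boxes, the inner one possibly empty, whose measures differ by $O(1/n)$. So the bound holds for all boxes.

The support of $F$ lies in a cube $Q$ of side $Cr$ in one chart. Integrating once in each coordinate gives
$$
\int F\,d(\mu_n-\mu)=\int_Q\partial_1\cdots\partial_dF(t)\,(\mu_n-\mu)\{y\in Q:y\ge t\}\,dt .
$$
The bound for boxes now yields (A.1). ∎

Applying (A.1) to bump functions gives
$$
\mu_n(B(x,s))\asymp\min(s,1)^d\qquad\text{whenever }ns^d\ge C\log n. \tag{A.2}
$$
Now let $r$ and $\delta$ be small. Suppose a positive function $W$ varies by at most a constant factor on balls of radius $r$, and $r^j|\nabla^jF|\le W$ for $j\le d$. A partition of unity gives
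$$
\sum_iW(x_i)\le Cn\int W\,d\mu,\qquad\Big|\sum_iF(x_i)-n\int F\,d\mu\Big|\le C\delta\,n\int W\,d\mu. \tag{A.3}
$$
We use this with weights built from $\Gamma$ and $\Gamma_1=(1+\operatorname{dist}/r)\Gamma$. They satisfy
$$
\int\Gamma_1(x,y)\,d\mu(y)\le Cr^d,\qquad\int\Gamma(x,z)\Gamma(z,y)\,d\mu(z)\le Cr^d\,\Gamma(x,y). \tag{A.4}
$$
The second bound holds because $z$ is at distance at least $\operatorname{dist}(x,y)/2$ from $x$ or from $y$.

Since $\|\iota_\ell(x)-\iota_\ell(y)\|\asymp\operatorname{dist}(x,y)$, Assumption 3.2 and the chain rule give, for $\epsilon_\ell\le M\epsilon$,
$$
r^{i+j}|\nabla_x^i\nabla_y^jk_\ell(x,y)|\le C_{ij}\,\Gamma(x,y). \tag{A.5}
$$

The next expansion is standard [5]. We include the argument because our kernels may decay only polynomially.

**Lemma A.2.** There is a smooth function $\mathsf w_\ell$ such that, uniformly in $x$,
$$
\epsilon_\ell^{-d/2}\int k_\ell(x,y)f(y)\,dV_\ell(y)=\mathsf m_0f(x)+\frac{\epsilon_\ell\mathsf m_2}2\big(\Delta^{(\ell)}-\mathsf w_\ell\big)f(x)+O\big(\epsilon_\ell^2\|f\|_{C^4}\big).
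$$

*Proof.* Drop the index $\ell$ and assume $\|f\|_{C^4}\le1$. The complement of a fixed small ball around $x$ contributes $O(\epsilon^{\beta-d/2})=O(\epsilon^2)$. Inside the ball put $y=\exp_x(\sqrt\epsilon\,v)$. The argument of $K$ is comparable to $|v|^2$ and equals
$$
|v|^2+\epsilon Q_4(v)+\epsilon^{3/2}Q_5(v)+O(\epsilon^2|v|^6).
$$
The volume element is $\epsilon^{d/2}\big(1+\epsilon Q_2(v)+\epsilon^{3/2}Q_3(v)+O(\epsilon^2|v|^4)\big)dv$. Here each $Q_j$ is a homogeneous polynomial of degree $j$ depending smoothly on $x$.

Expand $K$ to first order and $f$ to third order. The remainder is $O(\epsilon^2(1+|v|)^{4-2\beta})$, whose integral is $O(\epsilon^2)$. The terms of order $\epsilon^{1/2}$ and $\epsilon^{3/2}$ are odd in $v$ and integrate to zero. Extending the remaining integrals to $\mathbb R^d$ costs $O(\epsilon^{\beta-d/2})$ and gives the formula. ∎

### A.2. Concentration of noisy distances

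**Lemma A.3.** With probability at least $1-n^{-D}/2$, for all $\ell$ and $i\ne j$,
$$
\Big|\|\mathbf y_i^\ell-\mathbf y_j^\ell\|^2-\|\mathbf x_i^\ell-\mathbf x_j^\ell\|^2-\nu_\ell\Big|\le C\varsigma_\ell\big(\nu_\ell+\sqrt{\nu_\ell}\,\|\mathbf x_i^\ell-\mathbf x_j^\ell\|\big). \tag{A.6}
$$

*Proof.* For a vector $\mathbf z$ with independent, centered, uniformly sub-Gaussian entries, the Hanson–Wright inequality [18, Theorem 1.1] states that
$$
\mathbb P\big(|\mathbf z^\top\Sigma\mathbf z-\mathbb E\,\mathbf z^\top\Sigma\mathbf z|>t\big)\le2\exp\big(-c\min\{t^2/\|\Sigma\|_F^2,\ t/\|\Sigma\|\}\big).
$$
Apply it to $\mathbf z_i^\ell-\mathbf z_j^\ell$, using $\|\Sigma_\ell\|_F^2\le\|\Sigma_\ell\|\operatorname{tr}\Sigma_\ell$. Outside probability $n^{-D-3}$, this gives $\big|\|\boldsymbol\xi_i^\ell-\boldsymbol\xi_j^\ell\|^2-\nu_\ell\big|\le C\varsigma_\ell\nu_\ell$.

Conditionally on the clean points, the cross term is sub-Gaussian. Outside the same probability it is at most $C\sqrt{\|\Sigma_\ell\|\log n}\,\|\mathbf x_i^\ell-\mathbf x_j^\ell\|$. A union bound finishes the proof. ∎

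## Appendix B. Proofs of results in Section 4

We work on $\Omega_n$ with $\Xi$ small. Relabel the views so that $\theta_1\ge\theta_2\ge\cdots$. Then $s_1\ge s_2\ge\cdots\ge1$ and $b\le1$. Also $\theta_\ell\le bs_\ell/N$, with equality for $\ell=1$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_t$ for the inner product of $L^2(\pi)$ and the norm of $L^t(\pi)$. Define
$$
L=\frac{\mathbf I-\mathcal A}\kappa,\qquad\mathcal G=(\mathbf I+L)^{-1},\qquad\|v\|_H^2=\langle v,Lv\rangle+\|v\|_2^2,\qquad(Jf)(\ell,i)=f(x_i).
$$
With $Z=\operatorname{tr}\mathcal D$, and $p,p'$ ranging over the pairs $(\ell,i)$,
$$
\langle f,Lv\rangle=\frac1{2Z\kappa}\sum_{p,p'}\mathcal K(p,p')\big(f(p)-f(p')\big)\big(v(p)-v(p')\big). \tag{B.1}
$$

### B.1. Products of kernel matrices

We have $q_\ell\asymp s_\ell$, $a_1\asymp\kappa s_1$ and $w\asymp s_1s_2$. In every $C^j$ norm, $q_\ell=O(s_\ell)$ and $a_\ell=O(\kappa s_\ell)$. Hence the coefficients $a_\ell\bar q_\ell/(\kappa w)$ are uniformly smooth, and the one with $\ell=1$ is bounded below. By the min–max principle, $\lambda_j$ is comparable to the $j$th Laplace eigenvalue of $\mathcal M$. By elliptic regularity, each $\phi_j$ is bounded in every $C^i$ norm, uniformly in $n$, $\theta$ and the bandwidths.

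Write $\mathbf K^\ell\mathbf K^m=(1-\theta_\ell)(1-\theta_m)\mathbf I+S_{\ell m}$, and define
$$
\sigma_{\ell m}(x,y)=(1-\theta_\ell)\theta_mk_m(x,y)+(1-\theta_m)\theta_\ell k_\ell(x,y)+n\theta_\ell\theta_m\int k_\ell(x,z)k_m(z,y)\,d\mu(z).
$$
Expand the product using (4.1), and apply (A.3)–(A.5) to the sum over the middle index. This gives
$$
S_{\ell m}(i,j)=\sigma_{\ell m}(x_i,x_j)+O\Big(\Xi\,\frac{bs_\ell s_m}N\,\Gamma(x_i,x_j)\Big),\qquad r^{i+j}|\nabla_x^i\nabla_y^j\sigma_{\ell m}|\le C_{ij}\frac{bs_\ell s_m}N\,\Gamma. \tag{B.2}
$$

Let $T_\ell f=(1-\theta_\ell)f+n\theta_\ell\int k_\ell(\cdot,y)f(y)\,d\mu(y)$. Lemma A.2 gives
$$
T_\ell f=q_\ell f+B_\ell f+O(s_\ell\kappa\epsilon\|f\|_{C^4}),\qquad B_\ell f:=\tfrac12\big(\Delta^{(\ell)}-\mathsf w_\ell\big)(a_\ell f).
$$
From now on, constants may depend on finitely many derivatives of the smooth functions $f$ and $\phi$. Applying the expansion twice,
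$$
T_\ell T_mf=q_\ell q_mf+q_\ell B_mf+B_\ell(q_mf)+O(s_\ell s_m\kappa\epsilon).
$$
On the other hand, $T_\ell T_mf=(1-\theta_\ell)(1-\theta_m)f+n\int\sigma_{\ell m}(\cdot,y)f(y)\,d\mu(y)$. We draw two consequences.

First, (B.2) and (A.3) give
$$
\sum_j(\mathbf K^\ell\mathbf K^m)(i,j)f(x_j)=(q_\ell q_mf)(x_i)+O(\Xi s_\ell s_m). \tag{B.3}
$$
In particular $\mathcal D(\ell,i)=(q_\ell\bar q_\ell)(x_i)(1+O(\Xi))$. With $\pi_\ell:=\min(1,s_\ell/s_2)$, it follows that
$$
Z\asymp ns_1s_2,\qquad\pi(\ell,i)\asymp\frac{\pi_\ell}n,\qquad\langle Jf,\mathbf 1\rangle=\int f\,d\mu_*+O(\Xi). \tag{B.4}
$$

Second,
$$
n\int\sigma_{\ell m}(x,y)\big(\phi(x)-\phi(y)\big)\,d\mu(y)=G_{\ell m}\phi(x)+O(s_\ell s_m\kappa\epsilon), \tag{B.5}
$$
where $G_{\ell m}\phi=q_\ell(\phi B_m1-B_m\phi)+\phi B_\ell q_m-B_\ell(q_m\phi)$. These operators satisfy
$$
\sum_{\ell\ne m}G_{\ell m}\phi=\kappa w\,\mathcal L_\theta\phi. \tag{B.6}
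$$
To see this, note that in the metric $g_\ell$,
$$
\phi B_\ell f-B_\ell(f\phi)=-\tfrac12a_\ell f\,\Delta\phi-\nabla(a_\ell f)\cdot\nabla\phi .
$$
So the terms on the left of (B.6) that contain $B_\ell$ add up to
$$
-a_\ell\bar q_\ell\,\Delta\phi-\nabla(a_\ell\bar q_\ell)\cdot\nabla\phi-\bar q_\ell\nabla a_\ell\cdot\nabla\phi .
$$
Since $\nabla a_\ell=a_\ell\nabla\log\varrho_\ell$, this equals $-\varrho_\ell^{-1}\operatorname{div}(\varrho_\ell a_\ell\bar q_\ell\nabla\phi)$.

We also need a lower bound on the entries. Choose $c_0\in(0,1]$ so that $k_\ell(x,y)\ge1/2$ when $\operatorname{dist}(x,y)\le2c_0r$. Write $i\sim j$ if $\operatorname{dist}(x_i,x_j)\le c_0r$, allowing $i=j$. If $i\sim j$ and $j'\sim j$, then $\mathbf K^1(i,j')\ge\theta_1/4$. By (4.1) and (A.2),
$$
\sum_{j'\sim j}\mathbf K^m(j',j)\ge1-\theta_m+cN\theta_m-C\zeta s_m\ge c's_m .
$$
Therefore
$$
(\mathbf K^1\mathbf K^m)(i,j)\ge c\,\frac{bs_1s_m}N\qquad\text{for }m\ge2,\ i\sim j. \tag{B.7}
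$$

### B.2. Interpolation

Use the partition of unity from Appendix A.1 with $r'=c_0r/8$. Each $B_z$ contains $\asymp N$ sample points. Write $z\approx z'$ if $\operatorname{dist}(z,z')\le4r'$. In that case, any two sample points in $B_z\cup B_{z'}$ are related by $\sim$.

For $v\in\mathbb R^{n\mathsf K}$, let $\bar v_z$ be the mean of $v(1,i)$ over $x_i\in B_z$. The *interpolant* of $v$ is $u=\sum_z\bar v_z\chi_z$. For $t\in\{1,2\}$ put
$$
\mathcal V_t(v)=\frac1r\Big(\|v-Ju\|_t^t+r^d\sum_{z\approx z'}|\bar v_z-\bar v_{z'}|^t\Big)^{1/t}.
$$

**Lemma B.1.** Let $P=\pi(v\ne0)$. For $t\in\{1,2\}$,
$$
r^d\sum_z|\bar v_z|^t\le C\|v\|_t^t,\qquad\mathcal V_2(v)+\|u\|_{H^1(\mathcal M)}\le C\|v\|_H,\qquad\mathcal V_1(v)\le CP^{1/2}\|v\|_H. \tag{B.8}
$$
Moreover,
$$
\|v\|_2\le C\big(r+P^{1/(d+2)}\big)\|v\|_H. \tag{B.9}
$$

*Proof.* The first bound is Jensen's inequality, since $\pi_1=1$. Define
$$
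Y_t=\frac1{nN}\sum_{m\ge2}\pi_m\sum_{i\sim j}|v(1,i)-v(m,j)|^t .
$$
By (B.1), (B.4) and (B.7), $Y_2\le Cr^2\langle v,Lv\rangle$. Every index has $O(N)$ neighbors, so the nonzero terms have total weight $O(P)$. Hence $Y_1\le C(PY_2)^{1/2}$.

For $m\ge2$, $z\approx z'$ and $x_j\in B_{z'}$, Jensen's inequality gives
$$
|v(m,j)-\bar v_z|^t\le\frac CN\sum_{i\sim j}|v(m,j)-v(1,i)|^t .
$$
To bound $|\bar v_z-\bar v_{z'}|$, or $|v(1,i)-\bar v_z|$ with $x_i\in B_z$, insert $v(2,j)$ and average over $x_j\in B_z$. Now sum these bounds, using $\pi_2=1$ and bounded overlap. The result is $r^t\mathcal V_t(v)^t\le CY_t$. On $B_z$ we have $\nabla u=\sum_{z'\approx z}(\bar v_{z'}-\bar v_z)\nabla\chi_{z'}$, so $\|\nabla u\|_{L^2}\le C\mathcal V_2(v)$. This proves (B.8).

Now take $t=2+4/d$. Since $u=\bar v_z$ on $B(z,r'/8)$, the Sobolev inequality gives
$$
\|Ju\|_t^t\le Cr^d\sum_z|\bar v_z|^t\le C\|u\|_{L^t}^t\le C\|v\|_H^t .
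$$
By Hölder's inequality on the support of $v$, we have $\|v\|_2\le\|v-Ju\|_2+P^{1/2-1/t}\|Ju\|_t$. This is (B.9). ∎

### B.3. A uniform bound for the resolvent

Say that $R\in\mathbb R^{n\mathsf K}$ has *size* $A$ if
$$
\|R\|_\infty\le A/r\qquad\text{and}\qquad|\langle R,f\rangle|\le A\,\pi(f\ne0)^{1/2}\|f\|_H\quad\text{for all }f.
$$
Every $R$ has size $\|R\|_\infty$.

**Lemma B.2.** If $R$ has size $A$, then $v=\mathcal GR$ satisfies, for every $P_0\in(0,1]$,
$$
\|v\|_\infty\le P_0^{-1/2}\|v\|_2+CA\big(P_0^{1/(d+2)}+r\big). \tag{B.10}
$$
In particular, $\|v\|_\infty\le CA$.

*Proof.* By symmetry it suffices to bound $V=\max v$, and we may assume $V>0$. Put $P(t)=\pi(v>t)$. At a maximizer $p$,
$$
\sum_{p'}\mathcal A(p,p')\big(V-v(p')\big)=\kappa\big(R(p)-V\big)\le brA .
$$
By (B.3) and (B.7), $\mathcal A(p,p')\ge cb/N$ for at least $cN$ indices $p'$. These lie in block 2 if $p$ is in block 1, and in block 1 otherwise. Each has $\pi(p')\ge c/n$, and at least half of them satisfy $v(p')>T:=V-CrA$. Thus $P(t)\ge cr^d$ for $t\le T$.

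For $t\ge0$ let $f=(v-t)_+$. By (B.1),
$$
\|f\|_H^2\le\langle f,(\mathbf I+L)v\rangle=\langle f,R\rangle,
$$
so $\|f\|_H\le AP(t)^{1/2}$. If $t\le T$, then $r\le CP(t)^{1/(d+2)}$, and (B.9) gives
$$
s^2P(t+s)\le\|f\|_2^2\le C_1^2A^2P(t)^{1+2/(d+2)},\qquad s>0.
$$
Set $t_0=P_0^{-1/2}\|v\|_2$ and $t_{j+1}=t_j+2C_1A(4^{-j}P_0)^{1/(d+2)}$. Chebyshev's inequality and induction show that $P(t_j)\le4^{-j}P_0$ as long as $t_j\le T$. Since $P\ge cr^d$ in that range, some $t_j$ exceeds $T$. Summing the increments proves (B.10).

Finally, $\|v\|_H^2=\langle R,v\rangle\le A\|v\|_H$, so $\|v\|_2\le A$. Take $P_0=1$. ∎

### B.4. Consistency

**Lemma B.3.** For smooth $\phi$, we have $\|\mathcal GJ(1+\mathcal L_\theta)\phi-J\phi\|_\infty\le C\Xi$.

*Proof.* The blocks of $LJ\phi$ approximate different differential operators. We correct this with the functions
$$
\psi_\ell=\frac{q_\ell\bar q_\ell\,\mathcal L_\theta\phi-\kappa^{-1}\sum_{m\ne\ell}G_{\ell m}\phi}{q_\ell\sum_mq_m}.
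$$
They are uniformly smooth, because $G_{\ell m}\phi=O(\kappa s_\ell s_m)$ in every $C^j$ norm. By (B.6), $\sum_\ell q_\ell\psi_\ell=0$. Consequently,
$$
\sum_{m\ne\ell}\big[\kappa^{-1}G_{\ell m}\phi+q_\ell q_m(\psi_\ell-\psi_m)\big]=q_\ell\bar q_\ell\,\mathcal L_\theta\phi. \tag{B.11}
$$
Put $\Psi(\ell,i)=\psi_\ell(x_i)$ and $R=L(J\phi+\kappa\Psi)-J\mathcal L_\theta\phi$. Then
$$
\mathcal GJ(1+\mathcal L_\theta)\phi-J\phi=\kappa\Psi-\mathcal G(R+\kappa\Psi).
$$
Since $\kappa\le\Xi$, Lemma B.2 reduces the claim to showing that $R$ has size $C\Xi$.

*Step 1: the pointwise bound.* By (B.2), (A.3) with the weight $\Gamma_1(x_i,\cdot)$, and (B.5),
$$
\sum_jS_{\ell m}(i,j)\big(\phi(x_i)-\phi(x_j)\big)=G_{\ell m}\phi(x_i)+O(\Xi\,br\,s_\ell s_m).
$$
Summing over $m\ne\ell$ and dividing by $\kappa=br^2$ gives $(\mathcal DLJ\phi)(\ell,i)$. By (B.3),
$$
\kappa(\mathcal DL\Psi)(\ell,i)=\sum_{m\ne\ell}\Big[\big(q_\ell q_m(\psi_\ell-\psi_m)\big)(x_i)+O(\Xi s_\ell s_m)\Big]. \tag{B.12}
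$$
Add the two expressions, use (B.11), and divide by $\mathcal D(\ell,i)$. This gives $\|R\|_\infty\le C\Xi/r$.

*Step 2: the weak bound.* Let $v$ have interpolant $u$. By (B.8), it suffices to show
$$
|\langle R,v\rangle|\le C\Xi\big(\mathcal V_1(v)+\|v\|_1\big). \tag{B.13}
$$
Step 1 gives $|\langle R,v-Ju\rangle|\le C\Xi\,\mathcal V_1(v)$. It remains to treat the three terms of $\langle R,Ju\rangle$.

The main terms of (B.12) cancel when summed over $\ell$. Hence $\langle\kappa L\Psi,Ju\rangle=O(\Xi\|v\|_1)$.

Next, (B.3) and (A.1), the latter applied to each $\chi_zw\mathcal L_\theta\phi$, give
$$
Z\langle J\mathcal L_\theta\phi,Ju\rangle=n\int u\,w\,\mathcal L_\theta\phi\,d\mu+O(Z\Xi\|v\|_1). \tag{B.14}
$$

For the last term, use (B.1) and the identity $u(x)-u(y)=\sum_{z,z'}(\bar v_z-\bar v_{z'})\chi_z(x)\chi_{z'}(y)$:
$$
Z\langle LJ\phi,Ju\rangle=\frac1{2\kappa}\sum_{\ell\ne m}\sum_{z,z'}(\bar v_z-\bar v_{z'})\sum_{i,j}S_{\ell m}(i,j)\big(\phi(x_i)-\phi(x_j)\big)\chi_z(x_i)\chi_{z'}(x_j).
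$$
The innermost sum has $O(N^2)$ nonzero terms. Replace $S_{\ell m}$ by $\sigma_{\ell m}$ using (B.2). Then replace the sum by $n^2$ times the integral, applying (A.1) in each variable in turn. The error in the innermost sum is $O\big(\Xi\,bs_1s_2Nr\,\Gamma_1(z,z')\big)$. The total error is therefore at most
$$
CZ\Xi\,r^{d-1}\sum_{z,z'}\Gamma_1(z,z')|\bar v_z-\bar v_{z'}|\le CZ\Xi\,r^{d-1}\sum_{z\approx z'}|\bar v_z-\bar v_{z'}|\le CZ\Xi\,\mathcal V_1(v).
$$
To justify the first inequality, group the pairs $(z,z')$ by the dyadic size $2^j$ of $1+\operatorname{dist}(z,z')/r$. Join each pair by a chain of adjacent centers, without repetitions, along a minimizing geodesic. A given adjacent pair occurs in $O(2^{2dj})$ chains of group $j$, and $\sum_j2^{(2d+1-2\beta)j}<\infty$.

Since $\sum_{\ell\ne m}\sigma_{\ell m}$ is a symmetric kernel, the integrals add up to
$$
\frac{n^2}\kappa\sum_{\ell\ne m}\iint u(x)\,\sigma_{\ell m}(x,y)\big(\phi(x)-\phi(y)\big)\,d\mu(y)\,d\mu(x)=n\int u\,w\,\mathcal L_\theta\phi\,d\mu+O(Z\epsilon\|v\|_1),
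$$
by (B.5) and (B.6). The main term cancels that of (B.14), which proves (B.13). ∎

### B.5. Proof of Theorem 4.1

Put $\alpha_j=(1+\lambda_j)^{-1}$. For $k'\ge k$, let $U=\operatorname{span}\{J\phi_1,\dots,J\phi_{k'}\}$.

*Step 1: $\mathcal G$ is small on $U^\perp$.* Let $v$ have interpolant $u$, and let $\varphi$ be the $L^2(\mu_*)$-projection of $u$ onto $\phi_1,\dots,\phi_{k'}$. By (B.8),
$$
\|u-\varphi\|_{L^2}\le C\lambda_{k'+1}^{-1/2}\|v\|_H,\qquad\|\nabla\varphi\|_\infty\le C_{k'}\|v\|_H .
$$
Moreover,
$$
\|J(u-\varphi)\|_2^2\le Cr^d\sum_z\sup_{B_z}|u-\varphi|^2\le C\|u-\varphi\|_{L^2}^2+Cr^d\sum_z\big(\operatorname{osc}_{B_z}(u-\varphi)\big)^2 .
$$
The last term is at most $Cr^2(\mathcal V_2(v)^2+\|\nabla\varphi\|_\infty^2)$. Thus $\|v-J\varphi\|_2\le\rho\|v\|_H$, where $\rho=C\lambda_{k'+1}^{-1/2}+C_{k'}r$.

For $f\perp U$, take $v=\mathcal Gf$. Then $\|v\|_H^2=\langle f,v\rangle\le\rho\|f\|_2\|v\|_H$, so $\langle f,\mathcal Gf\rangle\le\rho^2\|f\|_2^2$. Choose $k'$ large, and then $\Xi$ small, so that $\rho^2\le\alpha_k/2$.

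*Step 2: eigenvalues.* Lemma B.3 gives
$$
\|\mathcal GJ\phi_j-\alpha_jJ\phi_j\|_\infty\le C\Xi,\qquad j\le k'. \tag{B.15}
$$
By (B.4), the Gram matrix of the $J\phi_j$ is $\mathbf I+O(\Xi)$. So $U$ has an orthonormal basis $e_j=J\phi_j+O(\Xi)$. Let $\Pi$ be the orthogonal projection onto $U^\perp$, and put
$$
\mathcal G_0=\sum_{j\le k'}\alpha_j\langle e_j,\cdot\rangle e_j+\Pi\mathcal G\Pi .
$$
By (B.15) and self-adjointness, $\mathcal G-\mathcal G_0$ has norm $O(\Xi)$ on $L^2(\pi)$. By Step 1, the $k$th largest eigenvalue of $\mathcal G_0$ is $\alpha_k$. That of $\mathcal G$ is $\hat\alpha=(1+(1-\eta_k)/\kappa)^{-1}$. Weyl's inequality gives $|\hat\alpha-\alpha_k|\le C\Xi$, and (4.2) follows.

*Step 3: eigenvectors.* Let $I=\{j\le k':|\lambda_j-\lambda_k|<\gamma\}$. On the orthogonal complement of $\{e_j\}_{j\in I}$, the operator $\mathcal G_0-\alpha_k$ has a uniformly bounded inverse. Also $\|(\mathcal G_0-\alpha_k)\mathbf u_k\|_2\le C\Xi$. Hence, with $c_j=\langle\mathbf u_k,J\phi_j\rangle$, the function $\phi=\sum_{j\in I}c_j\phi_j$ has norm $1+O(\Xi)$, and $e=\mathbf u_k-J\phi$ satisfies $\|e\|_2\le C\Xi$.

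Pairing (B.15) with $\mathbf u_k$ gives $(\hat\alpha-\alpha_j)c_j=O(\Xi)$. Therefore $\|\mathcal Ge-\hat\alpha e\|_\infty\le C\Xi$. Apply (B.10) with $R=e$ and $A=\|e\|_\infty$:
$$
\hat\alpha\|e\|_\infty\le C\Xi+P_0^{-1/2}\|e\|_2+C\big(P_0^{1/(d+2)}+r\big)\|e\|_\infty .
$$
For a small constant $P_0$, the last term can be absorbed on the left. Thus $\|e\|_\infty\le C\Xi$, and normalizing $\phi$ proves (4.3). ∎

## Appendix C. Proofs of results in Section 5

We work on $\Omega_n$. For a view $\ell$ and a pair $i\ne j$, write $t=\|\mathbf x_i^\ell-\mathbf x_j^\ell\|^2/\epsilon_\ell$.

### C.1. Proof of Theorem 5.2

By (A.6), the noise changes the argument $t$ of $K$ by at most $C\zeta_0(1+\sqrt t)\le(1+t)/2$. The mean value theorem gives
$$
|\mathbf K^\ell(i,j)-\check{\mathbf K}^\ell(i,j)|\le C\zeta_0(1+t)^{-\beta}. \tag{C.1}
$$
If the bandwidths are comparable, this is (4.1) with $\theta=\mathbf 1$ and $\zeta=C\zeta_0$. The second assertion follows.

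For general bandwidths, put $N_\ell=n\min(1,\epsilon_\ell)^{d/2}$. By (A.2) and summation over dyadic shells, the row sums of $\check{\mathbf K}^\ell$ are $\asymp N_\ell$. In the same way, the absolute row sums of $\mathbf K^\ell-\check{\mathbf K}^\ell$ are $O(\zeta_0N_\ell)$. These matrices are symmetric, so their absolute row sums bound their operator norms. Hence
$$
\|\check{\mathbf K}^\ell\check{\mathbf K}^m\|\le CN_\ell N_m,\qquad\|\mathbf K^\ell\mathbf K^m-\check{\mathbf K}^\ell\check{\mathbf K}^m\|\le C\zeta_0N_\ell N_m,
$$
$$
\mathcal D(\ell,i)=\check{\mathcal D}(\ell,i)\big(1+O(\zeta_0)\big)\asymp N_\ell\sum_{m\ne\ell}N_m .
$$
Every block of $\mathcal A-\check{\mathcal A}$ therefore has norm $O(\zeta_0)$. ∎

### C.2. Proof of Theorem 5.3

For $K(t)=e^{-t}$, (A.6) gives
$$
\mathbf K^\ell(i,j)=\exp\big(-(t+\tau_\ell)(1+O(\varsigma))\big),\qquad i\ne j. \tag{C.2}
$$
For small $\varsigma$, this is always at most $e^{-\tau_\ell/2}$. If $\varsigma\tau_\ell\le1$, the inequality $|e^x-1|\le|x|e^{|x|}$ also gives
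$$
\big|\mathbf K^\ell(i,j)-e^{-\tau_\ell}e^{-t}\big|\le C\varsigma(1+\tau_\ell)\,e^{-\tau_\ell}e^{-t/2}. \tag{C.3}
$$
Put $\theta_\ell=e^{-\tau_\ell}$. Use (C.3) if $\tau_\ell\le4\log n$, and the bound $e^{-\tau_\ell/2}\le n^{-2}$ otherwise. In both cases,
$$
\mathbf K^\ell-(1-\theta_\ell)\mathbf I-\theta_\ell\check{\mathbf K}^\ell\quad\text{has absolute row sums }o(s_\ell). \tag{C.4}
$$

*Sufficiency.* Under condition 1, the absolute row sums of $\mathbf K^\ell/\theta_\ell-\check{\mathbf K}^\ell$ are $o(N)$. Under condition 2, the products $\theta_\ell\theta_m$ with $\ell\ne m$ agree up to factors $1+o(1)$. A common factor cancels in $\mathcal A$. So the argument of Appendix C.1 gives $\|\mathcal A-\check{\mathcal A}\|\to0$.

*Necessity.* Choose outcomes in $\Omega_n$ along which $\|\mathcal A-\check{\mathcal A}\|\to0$. Fix a smooth real function $\Phi$, and put
$$
f=e^{\sqrt{-1}\,\Phi/r},\qquad E_\ell=\exp\Big(-\frac{\epsilon_\ell}{4\epsilon}|d\Phi|_{g_\ell}^2\Big),\qquad\check q_\ell=\mathsf m_0n\epsilon_\ell^{d/2}\varrho_\ell .
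$$
Let $h$ be bounded in $C^d$. Apply (A.3), pass to normal coordinates as in Lemma A.2, and take the Fourier transform of the Gaussian. Uniformly in $i$, this gives
$$
\sum_j\check{\mathbf K}^\ell(i,j)(hf)(x_j)=(\check q_\ell E_\ell hf)(x_i)+o(N).
$$
By (C.4), $\mathbf K^\ell$ acts on such vectors, up to $o(s_\ell)$, as multiplication by $q_\ell\tilde E_\ell$, where
$$
\tilde E_\ell=E_\ell+(1-E_\ell)(1-\theta_\ell)/q_\ell .
$$
Apply $\mathcal A-\check{\mathcal A}$ to the vector that has the samples of $f$ in block $m$ and zeros elsewhere. For $\ell\ne m$, the entry $(\ell,i)$ of the result is $(F_{\ell m}f)(x_i)+o(1)$, where
$$
F_{\ell m}=\frac{q_m}{\bar q_\ell}\tilde E_\ell\tilde E_m-\frac{\check q_m}{\sum_{m'\ne\ell}\check q_{m'}}E_\ell E_m .
$$
Thus $F_{\ell m}\to0$ in $L^2(\mu_n)$. These functions are uniformly Lipschitz, so by (A.2) they tend to zero uniformly.

Taking $\Phi=0$ gives
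$$
\frac{q_m}{\bar q_\ell}=\frac{\check q_m}{\sum_{m'\ne\ell}\check q_{m'}}+o(1)\asymp1. \tag{C.5}
$$
Now take $\Phi$ nonconstant, and evaluate at a point where $d\Phi\ne0$. There all the $E_\ell$ lie in $[c,1-c]$, and $\tilde E_\ell\ge E_\ell$. So $F_{\ell m}\to0$ and (C.5) force $(1-\theta_\ell)/s_\ell\to0$. Since $N\to\infty$, this is condition 1.

It follows that $q_m=\theta_m\check q_m(1+o(1))$. If $\mathsf K\ge3$, then for any $m\ne m'$ we can choose $\ell$ different from both. Dividing the two instances of (C.5) gives $\theta_m/\theta_{m'}\to1$, which is condition 2. ∎

### C.3. Proofs of Theorem 5.4 and Corollary 5.5

Assume $\Xi$ is small, and put $\nu_*=\min_\ell\nu_\ell$ and $\tau_*=\min_\ell\tau_\ell$.

We first examine the quantiles in case (b). Let $\check h_\ell$ be the $\omega_\ell$-quantile of the clean squared distances. It is bounded above. It is also bounded below, because by (A.2) the proportion of pairs within a fixed distance $s$ is $O(s^d)$. Quantiles are monotone in the data, so (A.6) gives
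$$
h_\ell=\check h_\ell+\nu_\ell+O\big(\varsigma(1+\nu_\ell)\big)\asymp1+\nu_\ell .
$$
Consequently $\epsilon\asymp\mathsf c(1+\nu_*)$, and
$$
\tau_\ell\asymp\frac{\nu_\ell}{\mathsf c(1+\nu_\ell)},\qquad\tau_\ell=\frac1{\mathsf c}-\frac{\check h_\ell}{\epsilon_\ell}+O\Big(\frac\varsigma{\mathsf c}\Big). \tag{C.6}
$$
In both (a) and (b) we thus have $\tau_*\asymp\nu_*/\epsilon$, and so $\varsigma(\tau_*+\log n)\le C\Xi$.

We verify (4.1) with $\zeta=C\Xi$. Call view $\ell$ *negligible* if $e^{-\tau_\ell}$ and all off-diagonal entries of $\mathbf K^\ell$ are at most
$$
\epsilon^{\beta+1}\min\big(e^{-\tau_*},n^{-1}\big).
$$
Let $C_1=2+4(\beta+1)/d$. Each view falls into one of three cases.

*Case 1: $\tau_\ell\ge2\tau_*+C_1\log n$.* By (C.2), the quantities in question are at most $e^{-\tau_*}n^{-C_1/2}$. Since $\epsilon\ge n^{-2/d}$, the view is negligible.

*Case 2: $\tau_\ell<2\tau_*+C_1\log n$ and $\epsilon_\ell\le M\epsilon$.* Here $\varsigma(1+\tau_\ell)\le C\Xi$, $e^{-t/2}\le C\Gamma(x_i,x_j)$ and $e^{-\tau_\ell}=\theta_\ell\le bs_\ell/N$. So (C.3) gives (4.1).

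*Case 3: $\tau_\ell<2\tau_*+C_1\log n$ and $\epsilon_\ell>M\epsilon$.* This occurs only under (b). For large $M$ we have $\nu_\ell\ge1$, and hence $\tau_\ell\asymp1/\mathsf c$. Then $\varsigma/\mathsf c\le C\Xi$, so the error term in (C.6) is $O(1)$ for every view. Also, (C.2) gives $\mathbf K^\ell(i,j)\le Ce^{-\tau_\ell}$ for $i\ne j$.

Compare view $\ell$ with a view of bandwidth $\epsilon$, and use $\log n\le(1-\gamma_0)/\mathsf c$. By (C.6),
$$
\tau_\ell-\tau_*\ge\frac c\epsilon-\frac C{M\epsilon}-C,\qquad\tau_\ell-\log n\ge\frac{\gamma_0}{\mathsf c}-\frac C{M\epsilon}-C,
$$
with constants independent of $M$. We also have $1/\mathsf c\ge c/\epsilon$. For large $M$, both right-hand sides are therefore at least $c'/\epsilon-C$. Since $e^{-c'/\epsilon}=o(\epsilon^{\beta+1})$, the view is negligible.

A negligible view cannot attain $\tau_*$. So a view attaining $\tau_*$ is in Case 2. Hence $\theta$ is admissible, $\max_\ell\theta_\ell=e^{-\tau_*}$, and
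$$
\frac bN=\frac{e^{-\tau_*}}{1+Ne^{-\tau_*}}\ge\frac12\min\big(e^{-\tau_*},n^{-1}\big).
$$
Since $\Gamma\ge c\epsilon^\beta$ and $s_\ell\ge1$, every negligible view satisfies (4.1) with $\zeta=C\epsilon$. Theorem 4.1 now gives Theorem 5.4. ∎

For Corollary 5.5, the hypotheses say that $\varsigma\log n\to0$ and $\varsigma\nu_*\to0$. Put
$$
e_n=\max\Big\{\sqrt{\varsigma(1+\nu_*)},\ \frac1{\log n}\Big\}\to0,\qquad\mathsf c=\min\Big\{\frac1{2\log n},\ \frac{e_n}{1+\nu_*}\Big\}.
$$
Then $c/\log n\le\epsilon\le Ce_n$ and $\varsigma\tau_*\le C\varsigma/\mathsf c\to0$. Hence $\Xi\to0$. ∎

### C.4. Proof of Proposition 5.6

Here $\epsilon\asymp1/\log n$ and $\tau_*=0$. If $A<1$, Theorem 5.4(b) applies with $\Xi\to0$ and gives $1-\eta_2=O(\epsilon)$.

Let $A>1$. For $\ell\ge2$ we have $\epsilon_\ell\asymp\mathsf c\nu_\ell\to\infty$. So (C.2) and (C.6) give, uniformly,
$$
\mathbf K^\ell(i,j)=(1+o(1))\,n^{-1/A},\qquad i\ne j,\ \ell\ge2 .
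$$
Let $\mathbf d_\ell=\mathbf K^\ell\mathbf 1$, let $\bar d_\ell$ be the mean of its entries, and put $\mathbf p_\ell=\mathbf d_\ell/(n\bar d_\ell)$. For $\ell\ge2$, all entries of $\mathbf d_\ell$ equal $(1+o(1))n^{1-1/A}$, which diverges. By (A.2), all entries of $\mathbf d_1$ are comparable to $\bar d_1$.

Let $m\ne\ell$, and measure errors in the $\ell^1$ norm.

- If $\ell\ge2$, row $i$ of $\mathbf K^\ell\mathbf K^m$ is $\bar d_\ell\bar d_m(\mathbf p_m+o(1))$. Indeed, the diagonal of $\mathbf K^\ell$ contributes only $O(\bar d_m)$.
- If $\ell=1$, that row is $\mathbf d_1(i)\bar d_m(\mathbf p_m+o(1))$, because every row of $\mathbf K^m$ is $\bar d_m(\mathbf p_m+o(1))$.

Rescale the nonconstant vector $\mathbf u_2$ so that its maximum and minimum differ by $1$. Let $y_m$ be the $\mathbf p_m$-average of its $m$th block. Since $\mathcal A$ preserves constants,
$$
\eta_2\,\mathbf u_2(\ell,i)=\frac{\sum_{m\ne\ell}\bar d_my_m}{\sum_{m\ne\ell}\bar d_m}+o(1). \tag{C.7}
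$$
Suppose that $\eta_2\ge c>0$ along a subsequence. By (C.7), $\mathbf u_2=y_\ell+o(1)$ on block $\ell$, so $\max_\ell y_\ell-\min_\ell y_\ell=1-o(1)$. Deleting the largest term cannot increase a weighted average, and deleting the smallest cannot decrease it. So (C.7) gives $\eta_2(\max_\ell y_\ell-\min_\ell y_\ell)\le o(1)$, a contradiction. ∎
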